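\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=25mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\law}{\xrightarrow{\mathcal L}}

\title{\textbf{Contiguity to i.i.d.\ sampling and tests for ageing\\ for lifetimes in a shared environment}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stationary lifetimes with a continuous marginal that are independent given a random environment. Suppose that their conditional densities, relative to the marginal, are positive and form an ergodic, square integrable sequence obeying the central limit theorem in $L^2$. We prove that the order statistics and those of an i.i.d.\ sample with the same marginal are then mutually contiguous. The log-likelihood ratio is asymptotically an explicit quadratic form in the empirical process. For two families of associated lifetimes, contiguity holds if and only if Newman's summable covariance condition does. These are lifetimes that respond monotonically and smoothly to an associated stress, and nonnegatively correlated Gaussian copulas with spectrum bounded away from zero. Under our conditions we obtain the limit law of every U-statistic with a square integrable kernel, of any degree and any order of degeneracy, and we apply the results to tests for ageing. An example shows that association and fast covariance decay alone do not give contiguity.
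\end{abstract}

\section{Introduction}

The classical tests of exponentiality against ageing depend on the lifetimes only through their order statistics. Their theory was built for i.i.d.\ samples, whereas components that work under a common stress have dependent lifetimes. This paper asks how much of the i.i.d.\ theory survives such dependence.

Let $F$ be a life distribution and $\bar F=1-F$. The ageing classes and the notion of dependence that concern us are the following.

\begin{definition}
$F$ is IFRA if $\bar F(bx)\ge \bar F(x)^b$ for all $x\ge0$ and $0<b<1$. It is NBU if $\bar F(x+y)\le\bar F(x)\bar F(y)$ for all $x,y\ge 0$. It is DMRL if $\int_x^\infty\bar F(y)\,dy/\bar F(x)$ is nonincreasing where it is defined.
\end{definition}

\begin{definition}[\citealp{EPW}]
A family of random variables is associated if any two bounded, coordinatewise nondecreasing functions of finitely many of them have nonnegative covariance.
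\end{definition}

A stationary associated sequence $\{Y_i\}$ with finite variance obeys the central limit theorem under \emph{Newman's condition} $\sum_{k\ge1}\Cov(Y_0,Y_k)<\infty$ \citep{N80}. Nonlinear statistics have been treated one class at a time. For U-statistics there are results for smooth kernels \citep{DP} and for kernels of bounded variation \citep{BZ,GD15}. Under absolute regularity general kernels are allowed, given a mixing rate and moment bounds on the kernel at dependent arguments \citep{Yo}. The recent theorem of \citet{Gi} for kernels of arbitrary degree assumes $\sum_k k\beta(k)<\infty$.

Our starting point is \citet{GD18}, who study the tests of \citet{De}, \citet{HP} and \citet{Ah} against IFRA, NBU and DMRL under association. They prove a central limit theorem for bounded kernels of degree $k$. It assumes bounded observations, Lipschitz joint densities and $\sum_j\Cov(X_0,X_j)^{1/(9+6k)}<\infty$. They note that the i.i.d.\ theory of \citet{Ho} cannot simply be carried over, and they leave tests of membership in an ageing class for later work.

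We show that for lifetimes in a shared environment the i.i.d.\ theory can be carried over, for all symmetric statistics at once. As a time series, a dependent sample is typically easy to tell from an i.i.d.\ one. Under conditions (E1) and (E2) below this stops being true once the sample is sorted: the two laws of the order statistics are mutually contiguous, and we find their likelihood ratio (Theorem \ref{main}). Hence any symmetric remainder term that is negligible for i.i.d.\ data remains negligible, with no smoothness, boundedness or mixing argument. In a stress model and a Gaussian copula model for associated lifetimes, Newman's condition is necessary and sufficient for contiguity (Theorems \ref{stress} and \ref{gauss}).

Our assumptions differ in kind from those of Garg and Dewan and do not contain them. We need each lifetime to have some randomness of its own. Proposition \ref{counter} shows that this requirement cannot just be dropped.

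The closest earlier results come from other areas. \citet{BGP} bound, uniformly in $n$, the total variation distance between the occupation measures of a Markov chain with a regular transition density and of an i.i.d.\ sample. \citet{HN} bound the $\chi^2$ divergence between a shuffled sample of independent, non-identically distributed variables and an i.i.d.\ sample from their average law. Our Lemma \ref{perm} adapts their argument. Likelihood ratios of the same permanent form appear when the pairing in a bivariate i.i.d.\ sample is lost \citep{BH,HLP}. To our knowledge, the expansion of the likelihood ratio for stationary sequences, the resulting transfer of limit laws, and the equivalence with Newman's condition are new.

Section \ref{secmain} states the main results and Section \ref{sectests} applies them to tests for ageing. Section \ref{secex} gives examples, and Section \ref{secdis} discusses what remains open. Auxiliary results and proofs are collected in Section \ref{secproofs}.

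\section{Contiguity and limit theorems for U-statistics}\label{secmain}

Throughout, $\{X_i,i\in\mathbb Z\}$ is a stationary sequence with law $P$ and continuous marginal $F$. Under $Q$ the $X_i$ are i.i.d.\ with the same marginal. A statistic or an event based on $X_1,\dots,X_n$ is \emph{symmetric} if it is invariant under permutations of the sample. Let $H=\{f\in L^2(F):\int f\,dF=0\}$, with inner product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$. For $g\in H$, the operator $f\mapsto\ip gf g$ is denoted by $g\otimes g$.

\subsection{The likelihood ratio of the order statistics}

\begin{definition}\label{model}
The lifetimes $X_i$ share the environment $\{\Theta_i,i\in\mathbb Z\}$, a stationary sequence in some measurable space, if the following holds for a jointly measurable function $p$ and every $n$. Given $\Theta_1,\dots,\Theta_n$, the variables $X_1,\dots,X_n$ are independent, and $X_i$ has law $p(x\mid\Theta_i)\,dF(x)$.
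\end{definition}

Put $g_i=p(\cdot\mid\Theta_i)-1$ and $V_n=n^{-1/2}\sum_{i=1}^ng_i$. We use two conditions.
\begin{itemize}
\item[(E1)] $p>0$ and $E\|g_0\|^2<\infty$.
\item[(E2)] The sequence $\{g_i\}$ is ergodic, and $V_n\law V$ in $H$. Here $V$ is centred Gaussian and $\Var\ip Vf=\sum_{k\in\mathbb Z}E\ip{g_0}f\ip{g_k}f$, the series converging absolutely for each $f\in H$.
\end{itemize}
Thus (E2) asks only for the usual central limit theorem for one Hilbert-valued sum.

Let $A=E(g_0\otimes g_0)$ and $\Gamma=E(V\otimes V)-A$. Both are symmetric trace class operators on $H$, and
\begin{equation}\label{Gamma}
\ip f{\Gamma f}=2\sum_{k\ge1}\Cov(f(X_0),f(X_k)).
\end{equation}
Choose an orthonormal basis $\{e_j,j\ge1\}$ of $H$ with $\Gamma e_j=\gamma_je_j$. We shall see that $\|A\|<1$, so that $\inf_j(1+\gamma_j)>0$. Define
\[
W_{n,j}=\frac1{\sqrt n}\sum_{i=1}^ne_j(X_i),\qquad
\Lambda(w)=\prod_{j\ge1}\frac1{\sqrt{1+\gamma_j}}\exp\Big(\frac{\gamma_jw_j^2}{2(1+\gamma_j)}\Big).
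\]
We regard $W_n=(W_{n,j})_{j\ge1}$ as an element of $\mathbb R^{\mathbb N}$ with the product topology. Let $W=(W_j)_{j\geq1}$ be i.i.d.\ $N(0,1)$, and let $Z=(Z_j)_{j\geq1}$ be independent with $Z_j\sim N(0,1+\gamma_j)$. Finally, let $L_n$ be the density of the law of the order statistics of $X_1,\dots,X_n$ under $P$ with respect to their law under $Q$.

\begin{theorem}\label{main}
Assume (E1) and (E2). Then
\begin{equation}\label{expansion}
\log L_n=\frac12\sum_{j\ge1}\Big(\frac{\gamma_j}{1+\gamma_j}W_{n,j}^2-\log(1+\gamma_j)\Big)+o_Q(1).
\end{equation}
The two laws of the order statistics are mutually contiguous. That is, for symmetric events $\mathcal E_n$,
\[
P(\mathcal E_n)\to0\quad\text{if and only if}\quad Q(\mathcal E_n)\to0 .
\]
Their total variation distance tends to $\frac12E|\Lambda(W)-1|<1$.
\end{theorem}

\begin{corollary}\label{transfer}
Assume (E1) and (E2), and let $T_n$ be symmetric statistics.
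\begin{itemize}
\item[(i)] For real $T_n$, we have $T_n=o_P(1)$ if and only if $T_n=o_Q(1)$. The same holds with $O$ in place of $o$.
\item[(ii)] Suppose that $T_n$ takes values in a Polish space and that $(T_n,W_n)\law(T,W)$ under $Q$. Then $(T_n,W_n)\law(T',Z)$ under $P$, where the law of $T'$ given $Z=w$ is that of $T$ given $W=w$.
\end{itemize}
\end{corollary}

So the only asymptotic effect of the dependence on a symmetric statistic is to change the variance of the $j$th coordinate of the empirical process from $1$ to $1+\gamma_j$.

\subsection{Associated lifetimes}

In the first model the environment is a real stress. No mixing condition is placed on it.

\begin{theorem}\label{stress}
Let the $X_i$ share a real, associated environment $\{\Theta_i\}$. Assume that $p>0$ and that the laws $p(x\mid t)\,dF(x)$ are stochastically monotone in $t$. Assume also that there are a nondecreasing $\varphi\in L^2(F)$ and a constant $C$ such that, with $m(t)=\int\varphi(x)p(x\mid t)\,dF(x)$,
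\begin{equation}\label{lip}
\|p(\cdot\mid t)-p(\cdot\mid t')\|\le C\,|m(t)-m(t')|
\end{equation}
for all stress levels $t,t'$. Then $\{X_i\}$ is associated, and the following are equivalent:
\begin{itemize}
\item[(i)] $\sum_{k\ge1}\Cov(\varphi(X_0),\varphi(X_k))<\infty$;
\item[(ii)] (E1) and (E2) hold;
\item[(iii)] the laws of the order statistics under $P$ and $Q$ are mutually contiguous.
\end{itemize}
\end{theorem}

Section \ref{secex} verifies \eqref{lip} for proportional hazards with a stress bounded away from $0$ and $\infty$. In the second model no environment is given in advance. Write $\mathrm{He}_j$ for the monic Hermite polynomials and $\Phi$ for the standard normal distribution function.

\begin{theorem}\label{gauss}
Let $X_i=F^{-1}(\Phi(Y_i))$, where $\{Y_i\}$ is a stationary standard Gaussian sequence with correlations $r_k$. Assume that the eigenvalues of the matrices $(r_{i-j})_{i,j\le n}$ are bounded away from zero uniformly in $n$.
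\begin{itemize}
\item[(i)] If $\sum_k|r_k|<\infty$, then $P$ is the law of lifetimes in a shared environment satisfying (E1) and (E2), with
\[
e_j=\frac{\mathrm{He}_j(\Phi^{-1}\circ F)}{\sqrt{j!}},\qquad \gamma_j=2\sum_{k\ge1}r_k^{\,j}.
\]
\item[(ii)] If all $r_k\ge0$, which is equivalent to association \citep{Pi}, then the laws of the order statistics under $P$ and $Q$ are mutually contiguous if and only if $\sum_kr_k<\infty$.
\end{itemize}
\end{theorem}

\subsection{U-statistics}

Let $\rho$ be a symmetric kernel of degree $k$, and put
\[
U_n(\rho)=\binom nk^{-1}\sum_{i_1<\dots<i_k}\rho(X_{i_1},\dots,X_{i_k}),\qquad\theta=\int\rho\,dF^{\otimes k}.
\]
Let $\rho_1(x)=\int\rho(x,\cdot)\,dF^{\otimes(k-1)}$, and let $h^{(1)}=\rho_1-\theta,\ h^{(2)},\dots,h^{(k)}$ be the Hoeffding projections of $\rho$. The \emph{rank} of $\rho$ is the least $r$ for which $h^{(r)}$ is not almost everywhere zero.

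\begin{theorem}\label{ustat}
Assume (E1) and (E2). Let $\rho$ have rank $r$ and satisfy $\int\rho^2\,dF^{\otimes k}<\infty$. Then, under $P$,
\begin{equation}\label{ulimit}
n^{r/2}(U_n(\rho)-\theta)\law\binom kr\sum_{j_1,\dots,j_r\ge1}\ip{h^{(r)}}{e_{j_1}\otimes\dots\otimes e_{j_r}}\prod_{j\ge1}\mathrm{He}_{\alpha_j}(Z_j).
\end{equation}
Here $\alpha_j$ counts the occurrences of $j$ among $j_1,\dots,j_r$, and the partial sums over $j_1,\dots,j_r\le m$ converge in probability. In particular, for $r=1$,
\begin{equation}\label{clt}
\frac{\sqrt n\,(U_n(\rho)-\theta)}{k\sigma_U}\law N(0,1),\qquad
\sigma_U^2=\sum_{j\in\mathbb Z}\Cov(\rho_1(X_0),\rho_1(X_j))>0 .
\end{equation}
\end{theorem}

\begin{remark}
The condition on the kernel is the classical one for i.i.d.\ data. Nothing is assumed about the regularity of $\rho$ or $\rho_1$, or about the moments of $\rho(X_{i_1},\dots,X_{i_k})$ under $P$. The positivity of $\sigma_U$ is a conclusion. In the associated models of Theorems \ref{stress} and \ref{gauss}, Newman's condition serves for every degree and every rank.
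\end{remark}

\section{Tests for ageing}\label{sectests}

\subsection{Testing exponentiality against IFRA, NBU and DMRL alternatives}

The null hypothesis is $H_0:\bar F(x)=e^{-x/\mu}$ for some $\mu>0$. The three tests use $U_n(\rho)$, where $\rho$ is the symmetrization of the function listed below and $0<b<1$. The last two columns give $\theta$ and $\rho_1$ under $H_0$ with $\mu=1$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
Test & Kernel & $\theta_0$ & $\rho_1(x)$\\ \hline
Deshpande (IFRA) & $I(x>by)$ & $1/(1+b)$ & $(1+e^{-bx}-e^{-x/b})/2$\\
Hollander--Proschan (NBU) & $I(x>y+z)$ & $1/4$ & $(1-xe^{-x})/3$\\
Ahmad (DMRL) & $(x+y)/2-|x-y|$ & $0$ & $(3-x)/2-2e^{-x}$\\ \hline
\end{tabular}
\end{center}
The third kernel equals Ahmad's when $x\ne y$, and ties have probability zero in our model.

We studentize as \citet{GD18} do, with a block estimator of the type studied by \citet{PS}. Let $F_n$ be the empirical distribution function. Put $\hat\rho_1(x)=\int\rho(x,\cdot)\,dF_n^{\otimes(k-1)}$, $\hat\theta=\int\hat\rho_1\,dF_n$ and, for a block length $\ell=\ell_n$,
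\[
\hat\sigma=\frac{\sqrt{\pi/2}}{n-\ell+1}\sum_{j=0}^{n-\ell}\frac1{\sqrt\ell}\Big|\sum_{i=j+1}^{j+\ell}(\hat\rho_1(X_i)-\hat\theta)\Big|,\qquad
\hat T_n=\frac{\sqrt n\,(U_n(\rho)-\theta_0)}{k\hat\sigma}.
\]

\begin{theorem}\label{three}
Let $\{X_i\}$ be associated and satisfy (E1) and (E2). Let $\ell_n\to\infty$ with $\ell_n=o(n)$. Then, under $H_0$, $\hat T_n\law N(0,1)$ for each of the three kernels.
\end{theorem}

\emph{Rejection criteria.} Under these conditions the tests have asymptotic level $\alpha$ if they reject when $\hat T_n\ge \Phi^{-1}(1-\alpha)$ (IFRA, DMRL) or when $\hat T_n\le\Phi^{-1}(\alpha)$ (NBU).

\subsection{General tests based on the order statistics}

The next results apply to any test with a symmetric rejection region. This includes tests of membership in an ageing class, such as that of \citet{HV}. First we fix the copula of the sequence and let the marginal vary.

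\begin{corollary}\label{power}
Assume (E1) and (E2), and let $G_n$ be arbitrary distribution functions. Apply a symmetric test to the sample $G_n^{-1}(F(X_i))$, $1\le i\le n$. Its rejection probability tends to $0$ (respectively $1$) if and only if it does so for an i.i.d.\ sample from $G_n$.
\end{corollary}

Since $G_n$ is arbitrary, a symmetric test separates two sequences of sets of marginals with uniformly vanishing errors exactly when it does so for i.i.d.\ data.

Rejection probabilities with a limit strictly between $0$ and $1$ can change, and the change is determined by the i.i.d.\ local power. For bounded $h\in H$ and large $n$, let $Q_{n,h}$ be the law of an i.i.d.\ sample from $(1+n^{-1/2}h)\,dF$.

\begin{theorem}\label{size}
Assume (E1) and (E2). Let $\mathcal E_n$ be symmetric events such that $\pi(h)=\lim_nQ_{n,h}(\mathcal E_n)$ exists for every bounded $h\in H$. Then $\pi$ extends continuously to $H$, and $P(\mathcal E_n)$ converges.
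\begin{itemize}
\item[(i)] If $\pi\equiv\alpha$, then $P(\mathcal E_n)\to\alpha$.
\item[(ii)] If all $\gamma_j\ge0$, then $P(\mathcal E_n)\to E\pi(\eta)$, where $\eta$ is a centred Gaussian element of $H$ with covariance $\Gamma$.
\end{itemize}
\end{theorem}

By (i), a symmetric test that is insensitive to all these $n^{-1/2}$ alternatives needs no correction for dependence. By (ii), which covers the associated case of Theorem \ref{gauss}(i), dependence acts like a random local alternative. Part (i) also gives the following statement about extremes and local statistics.

\begin{corollary}\label{local}
Assume (E1) and (E2), and let $D_n$ be Borel sets with $F(D_n)\to0$. Consider the unordered set of observations that fall in $D_n$. The total variation distance between its laws under $P$ and $Q$ tends to zero.
\end{corollary}

\section{Examples}\label{secex}

\textbf{Proportional hazards.} Let $\{\Theta_i\}$ be stationary and associated, with essential infimum $t_0>0$ and essential supremum $t_1<\infty$. Let $X_i$ have conditional survival function $\exp(-\Theta_iR(x))$, where $R$ is an increasing bijection of $[0,\infty)$. A suitable $R$ makes $F$ exponential.

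To check \eqref{lip} with $\varphi=F$, we may change the time scale so that $R(x)=x$. The marginal density is then $f(x)=E\Theta_0e^{-\Theta_0x}\ge ce^{-3t_0x/2}$ for some $c>0$. For $t,t'\in[t_0,t_1]$,
\[
\|p(\cdot\mid t)-p(\cdot\mid t')\|^2\le|t-t'|^2\int_0^\infty\frac{(1+t_1x)^2e^{-2t_0x}}{f(x)}\,dx ,
\]
and the integral is finite. Also $m(t)=E[\Theta_0/(\Theta_0+t)]$, so $-m'$ lies between two positive constants on $[t_0,t_1]$. By Theorem \ref{stress} and Lemma \ref{newman}(a), contiguity holds if and only if $\sum_k\Cov(\Theta_0,\Theta_k)<\infty$.

\medskip\noindent\textbf{A sequence that is not absolutely regular.} In Theorem \ref{gauss} take $r_k=(1+|k|)^{-a}$ with $1<a\le3/2$. As $r_k$ is convex for $k\geq0$, expansion in Fej\'er kernels gives $\sum_kr_ke^{ik\lambda}\ge r_0-2r_1+r_2>0$. So the theorem applies. Since $\sum_kkr_k^2=\infty$, the sequence is not absolutely regular \citep[Chapter IV]{IR}.

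\medskip\noindent\textbf{Markov chains.} An environment can also be constructed for Markov chains with a regular copula.

\begin{proposition}\label{markov}
Let $\{F(X_i)\}$ be a stationary Markov chain whose transition density is positive and H\"older continuous of order $\kappa>1/2$ on $[0,1]^2$. Then $P$ is the law of lifetimes in a shared environment satisfying (E1) and (E2).
\end{proposition}

\noindent\textbf{Failure of contiguity.} The eigenvalue assumption cannot be omitted from Theorem \ref{gauss}.

\begin{proposition}\label{counter}
For every continuous $F$ there is a stationary associated sequence with marginal $F$ and a Gaussian copula such that $r_k=O(k^{-a})$ for all $a$, while $P(\mathcal E_n)\to1$ and $Q(\mathcal E_n)\to0$ for some symmetric events $\mathcal E_n$.
\end{proposition}

\section{Discussion}\label{secdis}

For lifetimes in a shared environment satisfying (E1) and (E2), a limit theorem for a symmetric statistic needs no new proof under dependence. It is enough to know its i.i.d.\ limit jointly with the linear statistics $W_n$. Contiguity also explains why $\hat\sigma$ must use the time order. A symmetric estimator that is consistent for $\Var\rho_1(X_0)$ under $Q$ has the same limit under $P$, whatever $\sigma_U^2$ may be.

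The results do not cover sequences with ties, such as the moving minima simulated by \citet{GD18}, because ties have $Q$-probability zero. We also do not know whether Theorem \ref{gauss} holds for spectral densities with isolated zeros. Finally, \eqref{expansion} comes with no rate, so it says nothing about the sample sizes needed in practice.

\section{Proofs}\label{secproofs}

\subsection{Auxiliary results}

\begin{lemma}[\citealp{N80,N84}]\label{newman}
Let $\{Y_i\}$ be stationary and associated with finite variance. Let $u,v$ be Lipschitz functions, and put $H_k(x,y)=\Cov(I(Y_0>x),I(Y_k>y))\ge0$.
\begin{itemize}
\item[(a)] $\Cov(u(Y_0),v(Y_k))=\iint u'(x)v'(y)H_k(x,y)\,dx\,dy$.
\item[(b)] If $f$ is $c$-Lipschitz in each coordinate, then $\Var f(Y_1,\dots,Y_n)\le c^2\Var\sum_{i\le n}Y_i$.
\item[(c)] If $n^{-1}\sum_{k=1}^n\Cov(Y_0,Y_k)\to0$, then $\{Y_i\}$ is ergodic.
\item[(d)] Under Newman's condition, $n^{-1/2}\sum_{i=1}^n(u(Y_i)-Eu(Y_i))$ converges in law to a centred normal variable with variance $\sum_{k\in\mathbb Z}\Cov(u(Y_0),u(Y_k))$.
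\end{itemize}
\end{lemma}

For a multi-index $\alpha=(\alpha_1,\dots,\alpha_m)$ with $|\alpha|=r$, let $j_1,\dots,j_r$ list each $j$ exactly $\alpha_j$ times. Put $S_{n,0}=1$ and
\[
S_{n,\alpha}=n^{-r/2}\sum_{i_1,\dots,i_r\le n\ \text{distinct}}e_{j_1}(X_{i_1})\cdots e_{j_r}(X_{i_r}).
\]

\begin{lemma}[\citealp{RV}]\label{rv}
Under $Q$ the $S_{n,\alpha}$ are orthogonal, $E_QS_{n,\alpha}^2\to\prod_j\alpha_j!$, and $S_{n,\alpha}=\prod_j\mathrm{He}_{\alpha_j}(W_{n,j})+o_Q(1)$.
\end{lemma}

For $f_1,\dots,f_n\in H$ define, with the sum running over all permutations,
\[
R[f](x_1,\dots,x_n)=\frac1{n!}\sum_\sigma\prod_{i=1}^n\big(1+f_{\sigma(i)}(x_i)\big).
\]
When the $1+f_i$ are densities and $\sum_if_i=0$, the next bound is due to \citet{HN}, and we follow their use of Wick's formula. We need to allow a nonzero mean, and functions $1+f_i$ that change sign.

\begin{lemma}\label{perm}
Let $v=n^{-1/2}\sum_if_i$ and $B=n^{-1}\sum_if_i\otimes f_i$. If $\|B\|\le a<1$, then
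\[
E_QR[f]^2\le\exp\Big(\frac{\|v\|^2+\tr B}{1-a}\Big).
\]
\end{lemma}

\begin{proof}
Put $u_i=1+f_i$ and work in the span of $1,f_1,\dots,f_n$. Let $z$ be a standard complex Gaussian vector in the complexification of this space. Expanding the square and applying Wick's formula,
\[
n!\,E_QR[f]^2=\sum_\sigma\prod_i\ip{u_i}{u_{\sigma(i)}}=E\prod_i|\ip{u_i}z|^2\le E\Big(\frac1n\sum_i|\ip{u_i}z|^2\Big)^n .
\]
The last step is the inequality between geometric and arithmetic means.

Let $\lambda_0\ge\lambda_1\ge\dots\ge0$ be the eigenvalues of $M=n^{-1}\sum_iu_i\otimes u_i$. The quantity in the last bracket has the law of $\sum_j\lambda_j\xi_j$, with $\xi_j$ independent standard exponential variables. Since $E\xi_j^k=k!$, the multinomial theorem gives
\begin{equation}\label{hom}
E_QR[f]^2\le\sum_{k_0+k_1+\dots=n}\ \prod_j\lambda_j^{k_j}.
\end{equation}
For a constant $c$ and $w\in H$ with $c^2+\|w\|^2=1$,
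\[
\ip{c+w}{M(c+w)}=c^2+\frac{2c\ip vw}{\sqrt n}+\ip w{Bw}
\le c^2+\frac{c^2\|v\|^2}{n(1-a)}+(1-a)\|w\|^2+a\|w\|^2 .
\]
Hence $1\le\lambda_0\le1+\|v\|^2/(n(1-a))$. The compression of $M$ to the orthogonal complement of the constants is $B$. By interlacing, $\lambda_j$ is at most the $j$th largest eigenvalue of $B$, for $j\ge1$. So $\lambda_j\le a$ for $j\geq1$, and $\sum_{j\ge1}\lambda_j\le\tr B$. The right side of \eqref{hom} is at most $\lambda_0^n\prod_{j\ge1}(1-\lambda_j)^{-1}$. The lemma follows because $-\log(1-x)\le x/(1-a)$ on $[0,a]$.
\end{proof}

The last lemma gives the necessity of Newman's condition. Its proof uses a contraction principle for symmetric associated variables, in the spirit of Kahane's for independent ones.

\begin{lemma}\label{necessity}
Let $\{Y_i\}$ be stationary and associated with finite variance. If $n^{-1/2}\sum_{i=1}^n(Y_i-EY_i)$ is tight, then $\sum_{k\geq1}\Cov(Y_0,Y_k)<\infty$.
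\end{lemma}

\begin{proof}
Let $\{Y_i'\}$ be an independent copy of the sequence. Then $\xi_i=Y_i-Y_i'$ is an associated sequence with the same law as $\{-\xi_i\}$. Let $S_n=\sum_{i=1}^n\xi_i$, and choose $\lambda$ with $P(|S_n|>\lambda\sqrt n)\le1/8$ for all $n$.

For $J\subset\{1,\dots,n\}$ put $S_J=\sum_{i\in J}\xi_i$. By association and symmetry,
\[
P(S_n>x)\ge P(S_J>x)\,P(S_n-S_J\ge0)\ge\tfrac12P(S_J>x).
\]
Applying this to $J$ and to its complement, we get
\begin{equation}\label{contract}
P(|S_J-S_{J^c}|>2\lambda\sqrt n)\le4P(|S_n|>\lambda\sqrt n)\le\tfrac12 .
\end{equation}

Fix $\ell$ and let $\beta_r=S_{r\ell}-S_{(r-1)\ell}$. By the mean ergodic theorem $S_n/n$ converges in $L^2$, and tightness forces the limit to be $0$. The nonnegative covariances of the associated sequence $\{\beta_r\}$ therefore tend to zero in the Ces\`aro sense. By Lemma \ref{newman}(c), $\{\beta_r\}$ is ergodic.

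Let $\epsilon_r$ be independent fair signs, independent of the rest. Then $\{\epsilon_r\beta_r\}$ is a stationary ergodic martingale difference sequence. So $(q\ell)^{-1/2}\sum_{r\le q}\epsilon_r\beta_r\law N(0,v_\ell)$ as $q\to\infty$, where $v_\ell=E\beta_1^2/\ell$. Using \eqref{contract} conditionally on the signs gives $P(|N(0,v_\ell)|>2\lambda)\le1/2$. Hence
\[
v_\ell=2\sum_{|k|<\ell}(1-|k|/\ell)\Cov(Y_0,Y_k)
\]
is bounded in $\ell$, and monotone convergence finishes the proof.
\end{proof}

\subsection{Proofs of main results}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
A uniformly shuffled version of $X_1,\dots,X_n$ has density $E_\Theta R[g]$ with respect to $F^{\otimes n}$, where $E_\Theta$ averages over the environment. This density is symmetric, so it equals $L_n$. The main work is to show that $L_n$ is close to a function of finitely many of the $W_{n,j}$. Weak convergence then identifies that function.

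\medskip\noindent\emph{Step 1: linear statistics.}
For $f\in H$ we have $\ip f{Af}=\Var E[f(X_0)\mid\Theta_0]\le\|f\|^2$. Equality forces $f$ to be constant under almost every conditional law, and then $f=0$ because $p>0$. The compact operator $A$ attains its norm, so $\|A\|<1$. Therefore $1+\gamma_j\ge1-\|A\|>0$ for all $j$.

Next write
\[
\frac1{\sqrt n}\sum_{i=1}^nf(X_i)=\ip{V_n}f+\frac1{\sqrt n}\sum_{i=1}^n\big(f(X_i)-\ip{g_i}f\big).
\]
Given the environment, the terms of the last sum are independent and centred, and the law of the $i$th is determined by $g_i$. Apply the ergodic theorem to their conditional second moments and truncated second moments. Almost surely, Lindeberg's condition holds and the average variance tends to $\ip f{(I-A)f}$. The conditional characteristic function of the normalized sum thus has a nonrandom Gaussian limit. By (E2), the left side converges in law to $N(0,\ip f{(I+\Gamma)f})$. Consequently
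\begin{equation}\label{fidi}
W_n\law Z\ \text{ under }P,\qquad W_n\law W\ \text{ under }Q .
\end{equation}

Since $\sum_j|\gamma_j|<\infty$, Kakutani's theorem shows that the laws of $Z$ and $W$ are equivalent, with density $\Lambda$. In particular $\Lambda(W)>0$ almost surely and $E\Lambda(W)=1$. As $E_QW_{n,j}^2=1$, the series for $\log\Lambda(W_n)$ converges in $L^1(Q)$ uniformly in $n$. Hence, under $Q$,
\begin{equation}\label{joint}
(T_n,W_n)\law(T,W)\quad\text{implies}\quad(T_n,W_n,\Lambda(W_n))\law(T,W,\Lambda(W)).
\end{equation}

\medskip\noindent\emph{Step 2: a second moment bound for a dilated environment.}
Fix $\varepsilon>0$. Choose $s>1$ and $a<1$ with $s^2\|A\|<a$, and choose $K$ with $P(s\|V\|\ge K)<\varepsilon$. Put
\[
\tau=s^2\tr A+1,\qquad C_0=\exp\Big(\frac{K^2+\tau}{2(1-a)}\Big),\qquad t=\max(s,C_0/\varepsilon).
\]
Let $P_m$ be the projection onto the span of $e_1,\dots,e_m$, and let $D=sP_m+t(I-P_m)$. As $m\to\infty$, $D\to sI$ strongly, with $\|D\|\le t$. So $DV\to sV$ almost surely. Also $E\|Dg_0-sg_0\|^2\to0$, which implies $DAD\to s^2A$ in trace norm. We can therefore fix $m$ such that
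\[
\|DAD\|<a,\qquad\tr DAD<\tau,\qquad P(\|DV\|\ge K)<\varepsilon .
\]

Let $B_n=n^{-1}\sum_{i=1}^nDg_i\otimes Dg_i$. By the ergodic theorem, almost surely $B_n\to DAD$ in Hilbert--Schmidt norm and $\tr B_n\to\tr DAD$. Together with (E2), this shows that the events
\[
\Omega_n=\{\|B_n\|\le a,\ \tr B_n\le\tau,\ \|DV_n\|<K\}
\]
satisfy $\limsup_nP(\Omega_n^c)\le\varepsilon$. On $\Omega_n$, Lemma \ref{perm} with $f_i=Dg_i$ gives
\begin{equation}\label{dilated}
\|R[Dg]\|_{L^2(Q)}\le C_0 .
\end{equation}

\medskip\noindent\emph{Step 3: reduction to finitely many linear statistics.}
Put $e_0=1$. The products $e_{j_1}(x_1)\cdots e_{j_n}(x_n)$, with $j_i\ge0$, form an orthonormal basis of $L^2(F^{\otimes n})$. In this basis, each coefficient of $R[Dg]$ is the corresponding coefficient of $R[g]$ multiplied by
\[
s^{\#\{i:\,1\le j_i\le m\}}\;t^{\#\{i:\,j_i>m\}}\ \ge1 .
\]
Choose $d$ with $s^d\ge t$. Let $\Pi_n$ be the projection onto the span of the basis elements that have all $j_i\le m$ and at most $d$ nonzero indices. On every other basis element the multiplier is at least $t$. By \eqref{dilated}, on $\Omega_n$,
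\[
\|\Pi_nR[g]\|_{L^2(Q)}\le C_0,\qquad\|R[g]-\Pi_nR[g]\|_{L^2(Q)}\le C_0/t\le\varepsilon .
\]
Set $q_n=E_\Theta\big(I(\Omega_n)\,\Pi_nR[g]\big)$. Since $R[g]$ is a probability density,
\begin{equation}\label{qn}
\|q_n\|_{L^2(Q)}\le C_0,\qquad E_Q|L_n-q_n|\le P(\Omega_n^c)+\varepsilon .
\end{equation}

The function $q_n$ is symmetric and lies in the range of $\Pi_n$. It is therefore a linear combination of the $S_{n,\alpha}$ with $\alpha=(\alpha_1,\dots,\alpha_m)$ and $|\alpha|\le d$. Neither $m$ nor $d$ depends on $n$, and the coefficients are bounded by \eqref{qn} and Lemma \ref{rv}. So every subsequence has a further subsequence along which the coefficients converge. Along it, $q_n=q(W_n)+o_Q(1)$ for a polynomial $q$ in the first $m$ coordinates.

Let $\psi$ be $q$ truncated at $\pm C_0^2/\varepsilon$. Truncating $q_n$ at the same levels changes it by at most $\varepsilon$ in $L^1(Q)$, by \eqref{qn}. Hence, along the further subsequence,
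\begin{equation}\label{psi}
\limsup E_Q|L_n-\psi(W_n)|\le3\varepsilon .
\end{equation}

\medskip\noindent\emph{Step 4: identification.}
Let $\chi$ be a continuous function of finitely many coordinates with $|\chi|\le1$. Since $W_n$ is symmetric, $E_Q\chi(W_n)L_n=E_P\chi(W_n)$. By \eqref{fidi} and \eqref{psi},
\[
\big|E\chi(W)(\Lambda(W)-\psi(W))\big|=\lim\big|E_Q\chi(W_n)(L_n-\psi(W_n))\big|\le3\varepsilon .
\]
The supremum over $\chi$ gives $E|\Lambda(W)-\psi(W)|\le3\varepsilon$. With \eqref{joint} and \eqref{psi} we obtain
\[
\limsup E_Q\min\{1,|L_n-\Lambda(W_n)|\}\le6\varepsilon
\]
along the further subsequence. The first subsequence and $\varepsilon$ were arbitrary, so $L_n=\Lambda(W_n)+o_Q(1)$. As $\Lambda(W_n)\law\Lambda(W)>0$, this is \eqref{expansion}.

The limit $\Lambda(W)$ of $L_n$ is positive and has mean one. Le Cam's first lemma \citep[Lemma 6.4]{vdV} gives mutual contiguity. Since $L_n\geq0$ and $E_QL_n=1=E\Lambda(W)$, the $L_n$ are uniformly integrable. The total variation distance $\frac12E_Q|L_n-1|$ therefore has the stated limit.
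\end{proof}

\begin{proof}[\textbf{Proof of Corollaries \ref{transfer} and \ref{power}}]
Corollary \ref{transfer}(i) is a standard consequence of mutual contiguity. For (ii), let $f$ be bounded and continuous. By \eqref{expansion}, \eqref{joint} and uniform integrability,
\[
E_Pf(T_n,W_n)=E_Qf(T_n,W_n)L_n\to Ef(T,W)\Lambda(W).
\]
Weighting by $\Lambda(W)$ turns the law of $W$ into that of $Z$ and leaves the conditional law of $T$ given $W$ unchanged.

In Corollary \ref{power}, the rejection region and its complement are symmetric events in $X_1,\dots,X_n$. Under $Q$ the transformed sample is i.i.d.\ from $G_n$. So Theorem \ref{main} applies.
\end{proof}

In the next two proofs we use a standard criterion. Let $P_m$ project onto the first $m$ vectors of any fixed orthonormal basis of $H$. Then $V_n$ converges in law to a centred Gaussian element if each $P_mV_n$ does and
\begin{equation}\label{tight}
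\lim_{m\to\infty}\sup_nE\|(I-P_m)V_n\|^2=0 .
\end{equation}

\begin{proof}[\textbf{Proof of Theorem \ref{stress}}]
Replacing $\Theta_i$ by $-\Theta_i$ if necessary, assume that the conditional laws increase with $t$. The conditional quantile transform writes $X_i$ as a nondecreasing function of $\Theta_i$ and an independent uniform variable. So $\{X_i\}$ is associated. The sequence $Y_i=m(\Theta_i)$ is also associated, it is square integrable, and $\Cov(Y_0,Y_k)=\Cov(\varphi(X_0),\varphi(X_k))$ for $k\ne0$.

Since $Ep(\cdot\mid\Theta_0)=1$, condition \eqref{lip} gives $\|p(\cdot\mid t)-1\|\le CE|m(t)-Y_0|$, and (E1) follows. It also gives $g_i=G(Y_i)$ for a $C$-Lipschitz map $G$ into $H$. We extend $G$ to $\mathbb R$ by continuity and linear interpolation.

Assume (i). Lemma \ref{newman}(c) gives ergodicity. Parts (a) and (d), with $u=\ip{G(\cdot)}f$, give the central limit theorem for each $\ip{V_n}f$ with the required absolutely convergent variance. For an orthogonal projection $\Pi$ of finite rank, part (a) yields
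\[
|E\ip{\Pi g_0}{\Pi g_k}|=\Big|\iint\ip{(\Pi G)'(x)}{(\Pi G)'(y)}H_k(x,y)\,dx\,dy\Big|\le C^2\Cov(Y_0,Y_k).
\]
Passing to the limit, the same bound holds for $\Pi=I-P_m$. Thus
\[
\sup_nE\|(I-P_m)V_n\|^2\le\sum_{k\in\mathbb Z}\min\big\{C^2\Cov(Y_0,Y_k),\ E\|(I-P_m)g_0\|^2\big\},
\]
and \eqref{tight} follows by dominated convergence. This proves (ii).

Theorem \ref{main} shows that (ii) implies (iii). Under (iii), the symmetric statistic $n^{-1/2}\sum_i(\varphi(X_i)-E\varphi(X_i))$ is tight under $P$, because it is tight under $Q$. Lemma \ref{necessity} then gives (i).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{gauss}}]
(i) Since $F$ is continuous, we may transform the marginal and take $X_i=Y_i$. Let $\delta\in(0,1)$ be a lower bound for the eigenvalues, and put $s=1-\delta$. Then $r_k-\delta I(k=0)$ is a covariance function. Hence $\{Y_i\}$ has the law of $\{\Theta_i+\sqrt\delta N_i\}$, where $\{\Theta_i\}$ is stationary Gaussian with this covariance function and the $N_i$ are i.i.d.\ $N(0,1)$, independent of it. This is a shared environment with $p>0$. It is ergodic because $r_k\to0$. Moreover $\Var\Theta_0=s$ and $|r_k|\le s$ for $k\ne0$.

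With $e_j=\mathrm{He}_j/\sqrt{j!}$, Mehler's formula gives $E[e_j(Y_i)\mid\Theta_i]=s^{j/2}e_j(\Theta_i/\sqrt s)$. Therefore $E\|g_0\|^2=\sum_{j\ge1}s^j<\infty$, and
\[
E\ip{g_0}{e_j}\ip{g_k}{e_l}=I(j=l)\,r_k^{\,j}\qquad(k\ne0).
\]
It follows that $E\ip{V_n}{e_j}^2\le s^{j-1}\sum_{k\in\mathbb Z}|r_k|$, which gives \eqref{tight}. The series in (E2) converges absolutely, as its $k$th term is at most $|r_k|\|f\|^2$ in absolute value. Each $P_mV_n$ is asymptotically normal with the required covariance by the theorem of \citet{BM}. The displayed identity also shows that $\Gamma e_j=2\sum_{k\ge1}r_k^{\,j}\,e_j$.

(ii) If $r_k\ge0$ and $\sum_kr_k=\infty$, then under $P$ the symmetric statistic $n^{-1/2}\sum_iY_i$ is normal with variance tending to infinity. Under $Q$ it is $N(0,1)$, so contiguity fails. The converse follows from (i) and Theorem \ref{main}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{ustat}}]
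Let $T_n=n^{r/2}(U_n(\rho)-\theta)$, and let $J_m(Z)$ be the right side of \eqref{ulimit} restricted to $j_1,\dots,j_r\le m$. The i.i.d.\ theory \citep{RV}, that is, Hoeffding's variance formula combined with Lemma \ref{rv}, gives
\[
\lim_{m\to\infty}\limsup_{n\to\infty}Q(|T_n-J_m(W_n)|>\varepsilon)=0\qquad(\varepsilon>0).
\]
Also $J_m(W)$ converges in $L^2$ to some $J(W)$. So $(T_n,W_n)\law(J(W),W)$ under $Q$, and Corollary \ref{transfer} gives $T_n\law J(Z)$ under $P$. The laws of $Z$ and $W$ are equivalent, so $J_m(Z)\to J(Z)$ in probability.

For $r=1$ the limit is centred normal with variance $k^2\ip{h^{(1)}}{(I+\Gamma)h^{(1)}}$. This equals $k^2\sigma_U^2$ by \eqref{Gamma}, and it is at least $k^2(1-\|A\|)\|h^{(1)}\|^2>0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{three}}]
By scale invariance take $\mu=1$. Each kernel is square integrable, and each $\rho_1$ is Lipschitz and nonconstant. In view of \eqref{clt}, it remains to prove $\hat\sigma\to\sigma_U$ in probability.

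Let $\tilde\sigma$ be $\hat\sigma$ with $\hat\rho_1-\hat\theta$ replaced by $\rho_1-\theta_0$. The normalized block sums in $\tilde\sigma$ are asymptotically $N(0,\sigma_U^2)$ by Step 1, and they are bounded in $L^2$ by (E2). Hence $E\tilde\sigma\to\sigma_U$. As a function of each $X_i$, $\tilde\sigma$ has Lipschitz constant $O(\sqrt\ell/n)$. Condition (E2) with $f(x)=x-1$ gives $\Var\sum_{i\le n}X_i=O(n)$. By Lemma \ref{newman}(b), $\Var\tilde\sigma=O(\ell/n)\to0$.

Next, $|\hat\sigma-\tilde\sigma|\le\sqrt{\pi\ell/2}\,\Delta_n$, where
\[
\Delta_n=2\sup_x|\hat\rho_1(x)-\rho_1(x)|+\Big|\int\rho_1\,dF_n-\theta_0\Big| .
\]
In each argument, the first two kernels are averages of indicators of half-lines. For them the supremum is at most $(k-1)\sup_x|F_n(x)-F(x)|$. The third kernel is $3/2$-Lipschitz in each argument, so for it the supremum is at most $\frac32\int|F_n-F|\,dx$. Under $Q$ this integral has mean at most $n^{-1/2}\int(F\bar F)^{1/2}dx$. In all three cases $\Delta_n=O_Q(n^{-1/2})$. Since $\Delta_n$ is symmetric, $\Delta_n=O_P(n^{-1/2})$, and so $\hat\sigma-\tilde\sigma=o_P(1)$.
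\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{size} and Corollary \ref{local}}]
Take any subsequence along which $(I(\mathcal E_n),W_n)\law(T,W)$ under $Q$, and put $\phi(W)=E[T\mid W]$. Write $h_j=\ip h{e_j}$. Local asymptotic normality and Le Cam's third lemma \citep[Chapters 6 and 7]{vdV} give, for bounded $h$,
\[
\pi(h)=E\Big[\phi(W)\exp\Big(\sum_jh_jW_j-\tfrac12\|h\|^2\Big)\Big]=E\phi\big((W_j+h_j)_{j\ge1}\big).
\]
The middle expression is continuous in $h\in H$. Bounded $h$ are dense in $H$, so these exponentials span a dense subspace of the square integrable functions of $W$. Hence $\pi$ determines $\phi$, which is then the same for all subsequences. By Corollary \ref{transfer}, $P(\mathcal E_n)\to E\phi(Z)$. If $\pi\equiv\alpha$, then $\phi\equiv\alpha$. If all $\gamma_j\geq0$, then $Z$ has the law of $(W_j+\ip\eta{e_j})_j$ with $\eta$ independent of $W$, and so $E\phi(Z)=E\pi(\eta)$.

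For the corollary, let $\mathcal E_n$ be any events determined by the set of observations in $D_n$. Collapse $D_n^c$ to a single point. The $\chi^2$ divergence of the resulting law of one observation under $Q_{n,h}$ from its law under $Q$ is $O(F(D_n)/n)=o(1/n)$. So $Q_{n,h}(\mathcal E_n)-Q(\mathcal E_n)\to0$ for every bounded $h$. The argument for (i), applied along subsequences on which $Q(\mathcal E_n)$ converges, gives $P(\mathcal E_n)-Q(\mathcal E_n)\to0$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{markov}}]
Let $c(u,v)$ be the transition density. We first find a countable representation
\begin{equation}\label{rankone}
c(u,v)=\sum_za_z(u)b_z(v)
\end{equation}
with positive factors whose ratios of supremum to infimum are uniformly bounded.

Let $c_k$ be the average of $c$ over dyadic squares of side $1/N$, where $N=2^k$. Then $d_k=c_k-c_{k-1}=O(N^{-\kappa})$. Let $I_l$ be the dyadic intervals of length $1/N$, choose $v_l\in I_l$, and let $\epsilon_l$ be independent fair signs. Then
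\[
d_k(u,v)=E\Big[\Big(\sum_l\epsilon_ld_k(u,v_l)\Big)\Big(\sum_l\epsilon_lI(v\in I_l)\Big)\Big].
\]
The second factor has modulus one. The first takes at most $N$ values as $u$ varies, so its expected supremum norm is $O(N^{-\kappa}\sqrt{N\log2N})$. This is summable in $k$. Hence $c-c_m=\sum_zt_z\alpha_z(u)\beta_z(v)$, where $|\alpha_z|,|\beta_z|\le1/2$, $t_z>0$, and $t=\sum_zt_z$ tends to $0$ as $m\to\infty$. Fix $m$ with $t<\min c$. Then
\[
c=(c_m-t)+\sum_z\frac{t_z}2\big[(1+\alpha_z(u))(1+\beta_z(v))+(1-\alpha_z(u))(1-\beta_z(v))\big].
\]
The positive step function $c_m-t$ has $N=2^m$ rows $K_l(v)$. It equals
\[
\sum_l\big(I(u\in I_l)+\delta\big)\Big(K_l(v)-\frac\delta{1+N\delta}\sum_jK_j(v)\Big),
\]
and all these factors are positive for small $\delta>0$. This proves \eqref{rankone}.

Put $U_i=F(X_i)$. Given the chain, draw labels $\zeta_i$ independently, with $\zeta_i=z$ having probability $a_z(U_i)b_z(U_{i+1})/c(U_i,U_{i+1})$. The joint density of $U_0,\zeta_0,U_1,\dots,\zeta_n,U_{n+1}$ is $\prod_{i=0}^na_{z_i}(u_i)b_{z_i}(u_{i+1})$. So given $\zeta_0,\dots,\zeta_n$, the variables $U_1,\dots,U_n$ are independent, with densities proportional to $b_{\zeta_{i-1}}a_{\zeta_i}$. These densities are positive and uniformly bounded. Thus $\Theta_i=(\zeta_{i-1},\zeta_i)$ is an environment satisfying (E1).

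By Doeblin's condition the chain is strongly mixing at a geometric rate, and hence so is $\{\Theta_i\}$. Now (E2) follows from the central limit theorem for bounded Hilbert-valued sequences with summable strong mixing coefficients \citep{MPU}.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{counter}}]
It suffices to treat $F=\Phi$. Let $w$ be a smooth, even probability density supported in $[-\pi/8,\pi/8]$. Let $\{X_i\}$ be centred Gaussian with spectral density $w*w$. Then $r_k=(\int w(\lambda)\cos k\lambda\,d\lambda)^2$ is nonnegative and decays faster than every power.

Write $\nabla x_i=x_i-x_{i-1}$. The spectrum lies in $[-\pi/4,\pi/4]$, so
\[
\Var(\nabla^mX_i)\le(2\sin(\pi/8))^{2m}\le0.8^{2m}.
\]
Take $m=\lfloor n/2\rfloor$. Let $\mathcal E_n$ be the event that some ordering $x_1,\dots,x_n$ of the sample has $|\nabla^mx_i|\le0.9^m$ for all $m<i\le n$. Chebyshev's inequality for the true ordering gives $P(\mathcal E_n^c)\le n(8/9)^{2m}\to0$.

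Under $Q$, fix an ordering. Given $x_1,\dots,x_{i-1}$, the $i$th constraint confines $x_i$ to an interval of length $2\cdot0.9^m$, which has normal probability at most $0.9^m$. Hence $Q(\mathcal E_n)\le n!\,0.9^{m(n-m)}\to0$.
\end{proof}

\end{document}
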